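# Smooth urn processes that select a repeller: optimality of the chaining number 2

Claude

*Autonomous unpublished manuscript*

*Abstract.* Benaïm proved that, under isolation and nondegeneracy assumptions, the invariant measures of a recursive algorithm with small constant gain leave every non-attracting chain component whose limit set has chaining number less than 2. This paper shows that the condition cannot be relaxed, not even to "at most 2" and not even for $C^\infty$ data.

For every $\sigma>1$ we construct a $C^\infty$ urn process, with a large number of colors, whose mean field has exactly two chain components: an attracting sphere, and a repelling ball of chaining number $\sigma$. If $\sigma<2$, the stationary mass of the ball tends to zero. If $\sigma\ge2$, it tends to one exponentially fast.

## 1. *Introduction*

This paper is about the invariant measures of Markov chains in $\mathbb R^d$ of the form
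$$X_{n+1}-X_n=\epsilon\,(F(X_n)+U_{n+1}).\tag{1}$$
Here the gain $\epsilon>0$ is a small constant, the *mean field* $F$ is dissipative with flow $\Phi$, and the noise $U_{n+1}$ is bounded, centered and nondegenerate.

Since the work of Ruelle [15] and Kifer [12], one expects such measures to concentrate on the chain transitive attractors of $\Phi$ as $\epsilon\to0$. Benaïm [3, Theorem 3.7] gave a sufficient condition which depends on the flow alone. Let $\Gamma$ be a chain component which is not an attractor. Suppose that $\Gamma$ is an isolated invariant set, and that so is the set $\Gamma^+$ of points chain accessible from $\Gamma$ through another component. Then, for the nondegenerate algorithms considered in [3], a neighborhood of $\Gamma$ has vanishing mass provided that
$$J(\Phi,L(\Phi|\Gamma))<2.\tag{2}$$
In this condition $L(\Phi|\Gamma)$ is the closure of the set of alpha and omega limit points in $\Gamma$. The *chaining number* $J$ is the critical exponent $s$ beyond which any two points can be joined by pseudo-orbits whose jumps have arbitrarily small $\ell^s$ norm.

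We prove that (2) is optimal. It cannot be replaced by $J\le2$, even when the data are $C^\infty$ and $\Gamma$ is a *repeller*. The failure already occurs in the following model.

*Example 1.1. Urns with uniform removal.* Let $\Delta^d$ be the unit simplex and $p:\Delta^d\to\operatorname{int}\Delta^d$ a smooth map. An urn holds $1/\epsilon$ balls of $d+1$ colors, in proportions $y\in\Delta^d$. At each step a uniformly chosen ball is given a new color, drawn independently with law $p(y)$. The proportions form an irreducible chain of type (1) with mean field $p(y)-y$. We write $\nu^\epsilon$ for its stationary law. This is [3, Example 1.1] with $p^+=p$ and $p^-=\mathrm{Id}$.

*Earlier work.* Other theorems which exclude unstable sets by large deviations make assumptions on the Freidlin–Wentzell equivalence classes. They require, for instance, that there be finitely many classes, or that the repeller be a single class; see [8, 7, 5, 17]. For diffusions, Huang, Ji, Liu and Yi [9] show that a strongly repelling equilibrium loses its mass for every noise in their class. They also show that a general strong repeller does so for a suitably chosen noise.

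On the deterministic side, Fathi, Figalli and Rifford [6, Theorem 1.6] proved that, for sufficiently smooth fields in dimension at most three, chain recurrence coincides with recurrence at zero quadratic action. See [4] for a recent survey. In finite smoothness, Whitney's function [16] yields gradient flows whose potential is not constant on a chain component [10, 1], and Mather's examples [13] are of a related kind. Sard's theorem rules out such gradient examples in the $C^\infty$ class. Our theorem concerns that class, prescribes the chaining number exactly, and locates the invariant measures.

*The method.* We keep Whitney's idea of a continuum which can only be approximated by very long curves. As in Assouad's embedding [2], finitely many coordinates are reused on infinitely many scales. The difficulty is that a smooth drift cannot penalize the distance to such a continuum at a polynomial rate. We let the dynamics measure this distance instead. Orbits in a horseshoe guess signs, and correct guesses make a function of finite smoothness available to a $C^\infty$ flow. Small divisors then amplify selected Fourier coefficients of that function, one for each scale of the continuum.

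*Outline of contents.* §2 fixes the notation and §3 states the results. §4 constructs the frequencies and the long curves, and §5 defines the vector field. §6 contains matching upper and lower estimates for the action. The main theorem is proved in §7.

## 2. *Basic definitions and main hypothesis*

We write $|\cdot|$ for the Euclidean norm, $\|t\|$ for the distance from $t\in\mathbb R$ to $\mathbb Z$, and $\mathbb T=\mathbb R/\mathbb Z$. The letters $c,C$ denote positive constants which may change from line to line.

HYPOTHESIS 2.1. *The process (1) is a homogeneous Markov chain on a Borel subset of $\mathbb R^d$. For some $\Lambda\ge1$ and all $e\in\mathbb R^d$,*
$$\mathbf E(U_{n+1}\mid X_n)=0,\qquad |U_{n+1}|\le\Lambda,\qquad \mathbf E(\langle e,U_{n+1}\rangle^2\mid X_n)\ge|e|^2/\Lambda .$$

Such a process is called *$\Lambda$-regular*.

*Chaining number.* A $(\delta,T)$ *pseudo-orbit* from $z$ to $z'$ consists of points $z_1,\dots,z_k=z'$ and times $t_j\ge T$, such that $|z_1-z|<\delta$ and all the jumps $d_j=|\Phi_{t_j}(z_j)-z_{j+1}|$ are less than $\delta$. Let $J^s_\delta(z,z',T)$ be the infimum of $\sum d_j^s$ over these pseudo-orbits. Following [3], for a subset $L$ of a chain component we set
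$$J^s(L)=\lim_{\delta\to0}\ \sup_{z,z'\in L,\ T>0}J^s_\delta(z,z',T),\qquad J(\Phi,L)=\inf\{s>0:J^s(L)=0\}.$$
A *repeller* is an attractor of the reversed flow.

*Action.* All paths are Lipschitz and defined on compact intervals. The *control* of a path $z(t)$ is $h=\dot z-F(z)$, and its *$s$-action* is $\mathcal A_s=\int|h|^s\,dt$.

LEMMA 2.2. *Let $F$ be globally Lipschitz and $s\ge1$.*

(i) *A path of duration at least $T$ can be sampled to give a pseudo-orbit with the same endpoints, times $t_j\ge T$, and $\sum d_j^s\le C_T\mathcal A_s$.*

(ii) *The first and last points of a pseudo-orbit with times $t_j\ge1$ are joined by a path with $\mathcal A_s\le C\sum d_j^s$.*

*Proof.* For (i), cut time into intervals $I_j$ with lengths in $[T,2T]$. Gronwall's lemma gives $d_j\le C_T\int_{I_j}|h|$, and Hölder's inequality concludes. For (ii), concatenate the paths
$$\Phi_t(z_j)+(t-t_j+1)_+\,(z_{j+1}-\Phi_{t_j}(z_j)),\qquad 0\le t\le t_j.\qquad\square$$

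## 3. *Main results*

Let $\mathbf B=\{|z|\le1\}$ and $\mathbf A=\{|z|=2\}$.

THEOREM 3.1. *Let $\sigma>1$. There exist an integer $d$ and $C^\infty$ vector fields $F_\lambda$ on $\mathbb R^d$, $0<\lambda\le1$, which are Lipschitz uniformly in $\lambda$, equal $-z$ for $|z|\ge4$, and have the following properties.*

(i) *The chain components of $F_\lambda$ are $\mathbf B$ and $\mathbf A$. The ball $\mathbf B$ is a repeller. The sphere $\mathbf A$ is an attractor with basin $\mathbb R^d\setminus\mathbf B$.*

(ii) $J(\Phi,L(\Phi|\mathbf B))=J(\Phi,\mathbf B)=\sigma$.

(iii) *Suppose $\sigma\ge2$. For every $\Lambda\ge1$ there are $\lambda_0,\beta>0$ such that, if $\lambda\le\lambda_0$ and $\epsilon$ is small enough, every invariant probability measure $\nu$ of every $\Lambda$-regular process with mean field $F_\lambda$ satisfies*
$$\nu(\mathbf B)\ge1-e^{-\beta/\epsilon}.$$

COROLLARY 3.2. *For every $\sigma>1$ there is an urn as in Example 1.1, with $p$ of class $C^\infty$, whose mean field has exactly two chain components: an attracting sphere and a repelling ball $\Gamma$ with $J(\Phi,L(\Phi|\Gamma))=\sigma$. Moreover:*

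(a) *if $\sigma<2$, then $\nu^\epsilon(\Gamma)\to0$;*

(b) *if $\sigma\ge2$, then $\nu^\epsilon(\Gamma)\ge1-e^{-\beta/\epsilon}$ for some $\beta>0$ and all small $\epsilon$.*

*For $\sigma=2$, every hypothesis of [3, Theorem 3.7] holds except that (2) is an equality, and the conclusion fails.*

*Proof.* Identify the tangent space of $\Delta^d$ isometrically with $\mathbb R^d$, and let $y_0$ be the barycenter. Set
$$p(y)=y+rF_\lambda((y-y_0)/r).$$
Then $p=y_0$ outside the ball of radius $4r$ about $y_0$, and $|p-y_0|\le Cr$ uniformly in $\lambda$. Fix $r$ so small that this ball lies in $\operatorname{int}\Delta^d$ and every coordinate of $p$ is at least $1/(2d+2)$.

In the coordinate $(y-y_0)/r$ the urn has mean field $F_\lambda$ and noise bounded by $3/r$. The choice of the new color alone contributes a covariance at least $r^{-2}(2d+2)^{-1}\mathrm{Id}$. So the urn is $\Lambda$-regular with $\Lambda$ independent of $\lambda$, and (b) follows by taking $\lambda$ small.

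The set $\Gamma^+$ is the sphere, so $\Gamma$ and $\Gamma^+$ are isolated. The standing and nondegeneracy hypotheses of [3] hold because $p$ takes values in $\operatorname{int}\Delta^d$; see [3, Corollary 3.11] and its proof. That corollary gives (a). □

*Remark 3.3.* The dimension is large and has not been optimized. For $\sigma=2$ the construction gives $d<5\cdot10^5$. The fields vanish on some open subsets of $\mathbf B$, and we claim nothing about analytic fields.

*Remark 3.4.* The field in (iii) is chosen after the bound $\Lambda$. This is to be expected, since for diffusions a noise adapted to the field can select a prescribed strong attractor [9, Theorem C].

## 4. *Resonances and nested grids*

Fix $\sigma>1$ and put $K=5000$. Choose an odd integer $N$, and then an integer $m$, such that
$$b:=45N(\sigma-1)\ge2K\sigma,\qquad 100\le(1+1/b)^m\le200 .$$
In particular $45N>2K$. Fix $q_1$ large, with $q_1^{1/b}\ge2$, and define $q_{n+1}=q_n^{1+1/b}$. Then
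$$q_{n+1}^b=q_n^{b+1},\qquad \sum_n q_n/q_{n+1}<\infty,\qquad n/\log q_n\to0.\tag{3}$$
Let $Q_n=\lceil q_n\rceil$, and choose an integer $P_n\in[32q_n^2,64q_n^2]$ with $P_n\equiv1\pmod{Q_n}$. The vector $k_n=(P_n,Q_n)$ is primitive. Indices of objects numbered from $1$ to $m$ are always read modulo $m$.

LEMMA 4.1. *There are $\omega_1,\dots,\omega_m\in\mathbb R^2$ with the following properties.*

(i) $q_n^{-91}\le\|k_n\cdot\omega_n\|\le2q_n^{-91}$ *for all $n$.*

(ii) *Let $k\in\mathbb Z^2\setminus\{0\}$. Either $\|k\cdot\omega_i\|\ge c|k|^{-16}$, or $k=lk_n$ with $l\in\mathbb Z$, $n\equiv i$ and $\|k\cdot\omega_i\|\ge|l|q_n^{-91}$. In both cases $\|k\cdot\omega_i\|\ge c|k|^{-46}$.*

*Proof.* Fix $i\in\{1,\dots,m\}$, let $n$ run through the indices congruent to $i$, and look for $\omega_i=(\sqrt2,t)$. Condition (i) defines a $1/Q_n$-periodic family of closed intervals of values of $t$, each of length at least $q_n^{-92}/2$. Since $Q_{n+m}\ge q_n^{100}$, each of them contains an interval of the next family. A nested sequence of intervals gives (i).

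Let $k=(k',k'')\neq0$, and take the least $n\equiv i$ with $|k|\le q_n^{40}$. Either $n=i$ or $q_n\le q_{n-m}^{200}<|k|^5$, so $q_n\le C|k|^5$.

If $k=lk_n$, then $\|k\cdot\omega_i\|=|l|\,\|k_n\cdot\omega_i\|\ge|l|q_n^{-91}\ge|k|^{-46}$.

Otherwise the integer $j=k'Q_n-k''P_n$ is nonzero, $|j|\le66q_n^2|k|$, and
$$j\sqrt2=Q_n\,k\cdot\omega_i-k''\,k_n\cdot\omega_i .$$
Using $\|j\sqrt2\|\ge1/(4|j|)$ and $|k|\le q_n^{40}$, we get
$$Q_n\|k\cdot\omega_i\|\ge\frac1{264q_n^2|k|}-2|k|q_n^{-91}\ge\frac{c}{q_n^2|k|}.$$
Hence $\|k\cdot\omega_i\|\ge cq_n^{-3}|k|^{-1}\ge c|k|^{-16}$. □

For $x\in\mathbb R^m$ define
$$D_n(x)=\cos2\pi P_nx_n-\cos2\pi Q_nx_{n+1},\qquad \rho_n(x)=\min_\pm\|P_nx_n\pm Q_nx_{n+1}\|.$$
Both functions vanish on the same grid. Along this grid $x_{n+1}$ moves $P_n/Q_n\asymp q_n$ times faster than $x_n$.

LEMMA 4.2. *For each $n$ there is a path in $\mathbb R^m$, of length at most $C^nq_n^b$, from $\{x_1<-2\}$ to $\{x_1>3\}$, along which $\rho_j\le C/q_{j+1}$ for all $j<n$.*

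*Proof.* Start with the segment $[-10,10]$ of the first axis, and perform the following step for $j=1,\dots,n-1$.

Let $L_j$ be the current length. Cut the path into at most $2P_jL_j$ arcs of length at most $1/P_j$. On each arc the coordinates $(X,Y)=(P_jx_j,Q_jx_{j+1})$ vary by at most 1. Round their values at the cut points to integers. On each arc, replace $(X,Y)$ by a polygon of bounded length in the grid $\{X+Y\in\mathbb Z\}\cup\{X-Y\in\mathbb Z\}$ which joins the rounded values. Leave the other coordinates unchanged.

After this step $\rho_j=0$ along the path, and $L_{j+1}\le Cq_jL_j$. The step moves $x_j$ by $O(q_j^{-2})$ and $x_{j+1}$ by $O(q_j^{-1})$, with absolute constants. All later steps together move $x_j$ by $O(1/q_{j+m-1})=O(q_j^{-50})$ and $x_{j+1}$ by $O(q_{j+1}^{-2})$. So at the end
$$\rho_j\le C(q_j^{-48}+q_jq_{j+1}^{-2})\le C/q_{j+1}.$$
The endpoints move by less than 1 because $q_1$ is large. Finally $\prod_{j<n}q_j\le q_n^b$ by (3). □

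## 5. *The vector field*

*A source of signs.* Choose a hyperbolic $H\in SL_2(\mathbb Z)$ with an invariant Cantor set $\Xi\subset\mathbb T^2$ on which $H$ is conjugate to the full shift over the alphabet $\{\pm1\}^{6m}$. By the Birkhoff–Smale theorem [11], a suitable power of any hyperbolic automorphism will do. Extend the zeroth symbol to a smooth map $(S_{i,r}):\mathbb T^2\to[-1,1]^{6m}$, where $1\le i\le m$ and $1\le r\le6$.

Let $\Sigma$ be the mapping torus of $H$, with coordinates $(\xi,\tau)\in\mathbb T^2\times[0,1)$ and suspension flow $\dot\tau=1$. Fix three smooth functions:

- $\kappa_0\ge0$ on $\Sigma$, vanishing on the suspension of $\Xi$ but not identically;
- $\psi(\tau)\ge0$, with compact support in $(0,1)$ and integral 1;
- an odd function $\ell:\mathbb T\to\mathbb R$ with $\ell(t)=t$ for $|t|\le1/4$, $\ell>0$ on $(0,1/2)$, and $\ell'\le1$.

*The phase space.* Let $M$ be the product of $\Sigma$, the sphere $S^4$, and a torus with coordinates
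$$\bar\theta_i\in(\mathbb R/2\mathbb Z)^2,\quad x_i\in\mathbb R/2\mathbb Z,\quad u_i,w_i\in\mathbb T\quad(1\le i\le m),\qquad \eta,\zeta\in\mathbb T.$$
Set $\theta_i=(\theta_i',\theta_i'')=\bar\theta_i-\tau\omega_i$, with $\tau\in[0,1)$. Let $\phi_{i,1},\dots,\phi_{i,6}$ be the phases
$$\theta_i',\quad\theta_i'+x_i,\quad\theta_i'-x_i,\quad\theta_i'',\quad\theta_i''+x_{i+1},\quad\theta_i''-x_{i+1}.$$

The function $\chi(t)=|\sin\pi t|^{29}$ is piecewise smooth and of class $C^{28}$ on $\mathbb T$, and its 29th derivative has exactly one jump. Integration by parts gives $\hat\chi(l)\sim c_*l^{-30}$ as $|l|\to\infty$, with $c_*\ne0$. Consider the polynomials
$$(y_2+y_3)y_4-y_1(y_5+y_6)\qquad\text{and}\qquad y_1+\dots+y_6-6\hat\chi(0).$$
Call their values $f_i$ and $g_i$ when $y_r=\chi(\phi_{i,r})$. Call them $\tilde f_i$ and $\tilde g_i$ when $y_r=S_{i,r}(\xi)\sin^{29}\pi\phi_{i,r}$.

The functions $\psi\tilde f_i,\psi\tilde g_i$ are $C^\infty$ on $M$, and $\psi f_i,\psi g_i$ are Lipschitz. The two pairs agree when each $S_{i,r}$ is the sign of the corresponding sine. In general the second value of $y_r$ is at most the first, so
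$$|f_i-\tilde f_i|\le2(g_i-\tilde g_i).\tag{4}$$

For fixed $x$, regard $f_i,g_i$ as functions of $\theta_i\in\mathbb T^2$. Both have mean zero and Fourier coefficients $O(|k|^{-30})$, uniformly in $x$. The coefficients of $g_i$ are supported on the axes, and
$$\hat f_i(k',k'')=2\hat\chi(k')\hat\chi(k'')\,(\cos2\pi k'x_i-\cos2\pi k''x_{i+1}).$$
Consequently, for $n\equiv i$ and $l\ne0$,
$$|\hat f_i(lk_n)|\le Cl^{-60}q_n^{-90}\min(1,|l|\rho_n(x)),\tag{5}$$
and, for large $n\equiv i$,
$$|\hat f_i(k_n)|\ge cq_n^{-90}|D_n(x)|.\tag{6}$$

*The field on $M\times\mathbb R$.* Let $v$ be the last coordinate, which we call the height. Let $\gamma>0$ be a constant, to be fixed in Proposition 6.1. Define a $C^\infty$ field $G$ as the suspension field on $\Sigma$, zero on $S^4$, and
$$\begin{aligned}
&\dot{\bar\theta}_i=\omega_i,\qquad \dot x_i=0,\qquad \dot\eta=-\ell(\eta)^N,\qquad \dot\zeta=\tfrac1{4\pi}\sin2\pi\zeta,\\
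&\dot u_i=\gamma\psi\tilde g_i-\ell(\eta)^2\ell(u_i),\qquad \dot w_i=\gamma\psi\tilde f_i-\ell(\eta)^2\ell(w_i),\qquad \dot v=-\kappa,
\end{aligned}$$
where
$$\kappa=\kappa_0+\sin^2\pi(x_1-v)+\sin^2\pi\zeta+(1-\ell'(\eta))+\sum_i\big(2-\ell'(u_i)-\ell'(w_i)\big).$$

Every term of $\kappa$ is nonnegative, so the height never increases. The variable $u_i$ records wrong signs, and $w_i$ records a departure of $x$ from the grids. The damping $\ell(\eta)^2$ serves to adjust the chaining number. The variable $\zeta$ is needed only for the probabilistic estimate.

*The field on $\mathbb R^d$.* The orientable 3-manifold $\Sigma$ is parallelizable, so it embeds in $\mathbb R^8$ with trivial normal bundle. Thus $\Sigma\times S^4$ is a hypersurface of $\mathbb R^8$. Revolving a hypersurface about a disjoint hyperplane multiplies it by a circle. Repeating this, we embed $M$ as a hypersurface of $\mathbb R^d$, with $d=5m+10$.

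Identify $M\times[-2,3]$ with a collar inside $\operatorname{int}\mathbf B$, with $v$ increasing outward. The complement in $\mathbf B$ of the open collar consists of two compact connected manifolds with boundary: $\Omega_-$ inside and $\Omega_+$ outside. Extend $v$ continuously to $\mathbb R^d$ by the constants $-2$ and $3$.

Choose smooth functions $a_0,a_1,a_2$ on $\mathbb R$, bounded by 1 in absolute value, such that:

- $a_0>0$ on $(-2,3)$, $a_0=1$ on $[-1,2]$, and $a_0=0$ outside $(-2,3)$;
- $a_1>0$ on $(1,2)$, $a_1<0$ on $(2,4)$, and $a_1=0$ elsewhere;
- $a_2\ge0$, $a_2=0$ on $(-\infty,3]$, and $a_2=1$ on $[4,\infty)$.

Finally, set
$$F_\lambda(z)=a_0(v)\,G+\big(\lambda a_1(|z|)-a_2(|z|)\big)z,$$
where the first term is zero off the collar. The sets $\Omega_-$, $\Omega_+$ and $\mathbf A$ consist of equilibria.

## 6. *Action estimates*

In this section controls and actions refer to $G$. We use a product Riemannian metric on $M\times\mathbb R$ for which $\tau\bmod 1$, $v$ and the torus coordinates are 1-Lipschitz. On the collar it is equivalent to the Euclidean metric. Along a path, $x$ is lifted continuously to $\mathbb R^m$.

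PROPOSITION 6.1. *If $\gamma$ is small enough, there is a sequence of paths from $\{v<-2\}$ to $\{v>3\}$ along which $\sup|h|\to0$ and $\mathcal A_s\to0$ for every $s>\sigma$.*

*Proof.* Fix $n$, and put $\mu=q_n^{-90}$ and $\alpha=q_n^{-45N}$. Let $x(t)$ run through the path of Lemma 4.2 at speed $\alpha$. Set $v=x_1$, $\eta=q_n^{-45}$ and $\zeta=0$.

Let $(\xi,\tau,\bar\theta)$ and the point of $S^4$ follow $G$, with $\tau(0)=0$. Then $\theta_i(t)=\theta_i(0)+\lfloor t\rfloor\omega_i$. Choose $\xi(0)\in\Xi$ so that, at every integer time, each $S_{i,r}$ is the sign of $\sin\pi\phi_{i,r}$. Define
$$w_i(t)=\gamma\int_0^te^{-\mu(t-t')}(\psi\tilde f_i)(t')\,dt',$$
and define $u_i$ in the same way from $\tilde g_i$.

We claim that $|u_i|,|w_i|\le C\gamma$, with $C$ independent of $n$ and $\gamma$. By the choice of signs,
$$\tilde f_i(t')=f_i(\theta_i(t'),x(t))+O\big(\alpha(1+t-t')\big).$$
The error contributes $O(\alpha\mu^{-2})=O(1)$ to the integral. For $k\neq0$, the function $\psi\exp(2\pi\sqrt{-1}\,k\cdot\theta_i(t'))$ is bounded and has a primitive bounded by $1/\|k\cdot\omega_i\|$. Expanding $f_i(\cdot,x(t))$ in a Fourier series and integrating by parts therefore gives
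$$|w_i(t)|\le C\gamma\Big(1+\sum_{k\ne0}|\hat f_i(k)|\min\big(\mu^{-1},\|k\cdot\omega_i\|^{-1}\big)\Big).$$
We split this sum according to Lemma 4.1(ii).

- The vectors in the first alternative contribute $O(\sum|k|^{-14})$.
- For $j<n$, the remaining vectors $lk_j$ contribute $O(q_j\rho_j)=O(q_j/q_{j+1})$, by (5) and Lemma 4.2.
- For $j\ge n$, they contribute $O((q_n/q_j)^{90})$, by (5).

The total is bounded, by (3). The same argument applies to $u_i$, where only the first alternative occurs. This proves the claim.

Fix $\gamma$ with $C\gamma\le1/4$. Then $u_i,w_i$ satisfy their equations exactly, and $\kappa=0$ along the path. The only nonzero components of $h$ are those of $x$, $v$ and $\eta$, and each has size at most $\alpha$. The duration is at most $C^nq_n^b/\alpha$. Hence, by (3),
$$\mathcal A_s\le C^nq_n^b\alpha^{s-1}=C^nq_n^{-45N(s-\sigma)}\longrightarrow0.\qquad\square$$

From now on $\gamma$ is fixed. At the exponent $\sigma$ itself there is a barrier.

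PROPOSITION 6.2. *There is $c_0>0$ such that $\mathcal A_\sigma\ge c_0$ for every path in $M\times[0,1]$ from $\{v=0\}$ to $\{v=1\}$.*

The proof uses two lemmas, both about paths in $M\times[0,1]$. Since $\dot v\le|h|-\kappa$, every time interval $I$ satisfies
$$\int_I\kappa\le1+\int_I|h|.\tag{7}$$

LEMMA 6.3. *There is $\delta>0$ such that the following holds for large $n$. Let $I$ be an interval of length $T=q_n^K$ on which $|D_n(x)|\ge1/4$ and $\int_I|h|\le1/T$. Then $\ell(\eta)^2>\delta q_n^{-90}$ throughout $I$.*

*Proof.* Write $q=q_n$, drop the index $i\equiv n$, and denote averages over $I$ by $\langle\cdot\rangle$. The constants $C$ below do not depend on $\delta\in(0,1/2)$.

Suppose that $\ell(\eta)^2\le\delta q^{-90}$ at some time. As long as $|\ell(\eta)|\le q^{-45}$, the variation of $\ell(\eta)$ is at most $C(Tq^{-45N}+1/T)\le C/T$. So for large $n$ we have $\ell(\eta)^2\le2\delta q^{-90}$ on all of $I$. Put $E=\delta q^{-90}+q^{-91}$. By (7),
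$$\langle\kappa+\ell(\eta)^2+|h|\rangle\le CE.$$
Since $1-\ell'(u)$ and $1-\ell'(w)$ lie in $[0,\kappa]$, it follows that
$$\Big\langle\Big|\frac d{dt}\ell(u)-\gamma\psi\tilde g\Big|\Big\rangle+\Big\langle\Big|\frac d{dt}\ell(w)-\gamma\psi\tilde f\Big|\Big\rangle\le CE.\tag{8}$$

On $I$, the variables $(\tau,\bar\theta,x)$ stay within $C/T$ of their uncontrolled linear motion with the same initial value. We mark functions evaluated along that motion by a superscript $0$. Thus $\psi f=\psi^0f^0+O(1/T)$, and likewise for $g$.

Let $e_k(t)=\exp(-2\pi\sqrt{-1}\,k\cdot\theta^0(t))$. Then $\langle\psi^0\rangle=1+O(1/T)$. For $k\ne0$, a geometric sum and Lemma 4.1 give
$$|\langle\psi^0e_k\rangle|\le C\min\big(1,(T\|k\cdot\omega\|)^{-1}\big)\le CT^{-1/46}|k|.$$
Insert the Fourier series of $g$ and $f$ at $x^0$. Since $T^{-1/46}q^2\le q^{-91}$, we obtain
$$\langle\psi^0g^0\rangle=O(q^{-91}),\qquad \langle\psi^0f^0e_{k_n}\rangle=\hat f(k_n)+O(q^{-91}).\tag{9}$$

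As $\ell$ is bounded, (8) gives $|\langle\psi\tilde g\rangle|\le CE$. Together with (9) and (4), this yields $\langle\psi|f-\tilde f|\rangle\le CE$. Using (8) and (9) once more,
$$\Big\langle e_{k_n}\frac d{dt}\ell(w)\Big\rangle=\gamma\hat f(k_n)+O(E).$$
The step function $e_{k_n}$ has at most $T+1$ jumps, each of size at most $4\pi q^{-91}$ by Lemma 4.1(i). Integration by parts shows that the left side is $O(q^{-91})$. Thus $|\hat f(k_n)|\le CE$, while (6) gives $|\hat f(k_n)|\ge cq^{-90}$. This is impossible when $\delta$ is small and $n$ is large. □

For a time interval $I$, set $\mathcal B(I)=\int_I\big(|h|^\sigma+|\ell(\eta)|^{N\sigma}\big)\,dt$.

LEMMA 6.4. *There is $c_1>0$ such that $\mathcal B(I)\ge c_1$ whenever the values of $x_1$ at the ends of $I$ differ by $1/4$.*

*Proof.* An *$n$-crossing* is a time interval at whose ends the values of $x_n$ differ by $1/P_n$. Give it the weight $W_n=q_n^{-b}/P_n$. Call it *faulty* if $|D_n(x)|>1/2$ at some time in it.

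*Claim 1. For large $n$, a faulty $n$-crossing has $\mathcal B\ge cW_n$.*

The function $D_n$ is $CP_n$-Lipschitz. So the crossing contains an interval $I'$ on which $|D_n|\ge1/4$ and $x$ travels a length $c/P_n$. Since $G$ has no $x$ component, $\int_{I'}|h|\ge c/P_n$. Let $T=q_n^K$.

Suppose that some subinterval of $I'$ of length at most $T$ has $\int|h|\ge1/T$. Then Hölder's inequality gives $\mathcal B(I')\ge T^{1-2\sigma}\ge q_n^{-b}$.

Otherwise $I'$ is longer than $T$, because $c/P_n>1/T$, and it is covered by intervals to which Lemma 6.3 applies. Then
$$\mathcal B(I')\ge\int_{I'}|h|\,|\ell(\eta)|^{N(\sigma-1)}\ge cq_n^{-45N(\sigma-1)}/P_n=cW_n .$$

*Claim 2. An $n$-crossing which is not faulty contains non-overlapping $(n+1)$-crossings of total weight at least $W_n$.*

During the crossing, $\cos2\pi P_nx_n$ takes both values $\pm1$. Hence $\cos2\pi Q_nx_{n+1}$ varies by at least 1, and $x_{n+1}$ varies by at least $1/(2\pi Q_n)$. The number of $(n+1)$-crossings obtained is at least
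$$\Big\lfloor\frac{P_{n+1}}{2\pi Q_n}\Big\rfloor\ge\frac{P_{n+1}}{32q_n}\ge\frac{q_nP_{n+1}}{P_n}=\frac{W_n}{W_{n+1}}.$$

Now fix $n_0\equiv1$ such that Claim 1 holds for all $n\ge n_0$. The interval $I$ contains an $n_0$-crossing. Starting from it, apply Claim 2 repeatedly, setting aside every faulty crossing that appears. The total weight never decreases.

If $x$ has length $L$ on $I$, at most $LP_n$ crossings are present at level $n$. Their total weight is at most $Lq_n^{-b}$, which tends to zero. So the faulty crossings set aside have total weight at least $W_{n_0}$. They do not overlap, and Claim 1 gives $\mathcal B(I)\ge cW_{n_0}$. □

*Proof of Proposition 6.2.* Suppose that there is a sequence of such paths with $\mathcal A_\sigma\to0$.

If $x_1$ has oscillation less than $1/2$, there is an interval of heights in $[0,1]$, of length $1/8$, whose distance modulo 1 from the range of $x_1$ is at least $1/8$. While $v$ crosses this interval we have $\kappa\ge\kappa_*:=\sin^2(\pi/8)$, and therefore
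$$\dot v\le|h|-\kappa_*\le\kappa_*^{1-\sigma}|h|^\sigma .$$
This gives $\mathcal A_\sigma\ge\kappa_*^{\sigma-1}/8$. So each path far enough in the sequence has two consecutive time intervals $I_1,I_2$, over each of which $x_1$ changes by $1/4$. By Hölder's inequality, $|I_1|\to\infty$.

Define a nonnegative $C^1$ function on $\mathbb T$ by
$$\Theta(\eta)=\sigma\int_0^\eta\operatorname{sgn}(\ell)\,|\ell|^{N(\sigma-1)}.$$
The $\eta$ component of $h$ is $\ell(\eta)^N+\dot\eta$. Since $N$ is odd, the convexity of $|\cdot|^\sigma$ gives
$$|h|^\sigma\ge|\ell(\eta)|^{N\sigma}+\frac d{dt}\Theta(\eta).\tag{10}$$
By (7), (10) and Hölder's inequality, the average over $I_1$ of $|\ell(\eta)|^{N\sigma}+1-\ell'(\eta)$ tends to zero. This function of $\eta$ vanishes only at 0. Hence there are times $t_0\in I_1$ with $\Theta(\eta(t_0))\to0$. Integrating (10) from $t_0$ gives
$$\mathcal B(I_2)\le2\mathcal A_\sigma+\Theta(\eta(t_0))\to0,$$
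which contradicts Lemma 6.4. □

## 7. *Proof of Theorem 3.1*

Controls and actions now refer to $F=F_\lambda$.

*Chain recurrence and chaining number.* For $s>1$, write $z\rightsquigarrow_sz'$ if there are paths in $\mathbf B$ from $z$ to $z'$ with $\mathcal A_s+\sup|h|$ arbitrarily small. This relation is transitive. It holds between any two points of $\Omega_-$, and between any two points of $\Omega_+$, because one can move slowly through equilibria. A point at distance $\delta$ from $\Omega_\pm$ can be joined to that set in unit time, in either direction, with control $O(\delta)$.

The suspension flow on $\Sigma$ is ergodic for volume. So for a dense set of initial points, the integral of $\kappa_0$ diverges in both time directions. The corresponding orbits of $F$ in the open collar have $v\to3$ in the past and $v\to-2$ in the future. Any point of the open collar can be joined to and from such orbits by an arbitrarily small control acting for unit time. Hence
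$$\Omega_+\rightsquigarrow_sz\rightsquigarrow_s\Omega_-\qquad\text{for all }z\in\mathbf B,\ s>1.\tag{11}$$

Now take a path from Proposition 6.1, and keep a piece which crosses $M\times[-2+\delta,3-\delta]$. Run it at $a_0(v)$ times its original speed. Its control for $F$ is then $a_0(v)h$, so the original action integrand is multiplied by $a_0^{s-1}\le1$. Letting $\delta\to0$ gives $\Omega_-\rightsquigarrow_s\Omega_+$ for $s>\sigma$.

Thus for $s>\sigma$ any two points of $\mathbf B$ are joined by paths of arbitrarily small $s$-action which pass through $\Omega_-$. These paths may rest there as long as we wish. By Lemma 2.2(i), $\mathbf B$ is chain transitive and $J^s(\mathbf B)=0$. The rest of assertion (i) follows from the radial form of $F$ outside $\mathbf B$.

Every path in $\mathbb R^d$ from $\{v\le0\}$ to $\{v\ge1\}$ contains a crossing of $M\times[0,1]$, where $F=G$. By Proposition 6.2 and Lemma 2.2(ii),
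$$\sum d_j^\sigma\ge c\tag{12}$$
for every pseudo-orbit with times $t_j\ge1$ which starts in $\{v\le0\}$ and whose last point has a forward orbit meeting $\{v\ge1\}$. Since $\Omega_\pm\subset L(\Phi|\mathbf B)$, we get $J^s(L(\Phi|\mathbf B))>0$ for all $s\le\sigma$. This proves (ii).

*Invariant measures.* Assume that $\sigma\ge2$, and consider a $\Lambda$-regular process with $\epsilon\le1$. If $|X_n|\ge\max(4,2\Lambda)$, then $|X_{n+1}|\le(1-\epsilon/2)|X_n|$. So there is a closed ball $\mathbf K$, independent of $\lambda$ and $\epsilon$, which the process enters and never leaves. It carries every invariant probability measure.

Let $\mathcal E$ be the event that $v(X_k)\ge2$ for some $k\geq 1$, while $v(X_j)>-1$ for $1\le j\le k$.

PROPOSITION 7.1.

(a) *If $8\lambda\Lambda^2\le1$, there is $T$ such that, for small $\epsilon$, the process started anywhere in $\mathbf K$ visits $\{v\le-1\}$ within $T/\epsilon$ steps with probability at least $\frac14e^{-33\Lambda\lambda/\epsilon}$.*

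(b) *There is $\beta_1>0$, independent of $\lambda$, such that $\mathbf P_z(\mathcal E)\le e^{-\beta_1/\epsilon}$ for small $\epsilon$ and all states $z$ with $v(z)\le-1$.*

We first deduce (iii). Choose $\lambda_0$ with $8\lambda_0\Lambda^2\le1$ and $33\Lambda\lambda_0\le\beta_1/4$. Run the stationary process for $n=\lceil e^{\beta_1/(2\epsilon)}\rceil$ steps. If $v(X_n)\ge2$, then either $\{v\le-1\}$ was never visited, or the last visit began an occurrence of $\mathcal E$. By the Markov property, for small $\epsilon$,
$$\nu(v\ge2)\le\big(1-\tfrac14e^{-\beta_1/(4\epsilon)}\big)^{\lfloor n\epsilon/T\rfloor}+ne^{-\beta_1/\epsilon}\le e^{-\beta_1/(3\epsilon)}.$$
Since $\{v<2\}\subset\mathbf B$, assertion (iii) follows.

*Proof of Proposition 7.1(a).* Every $z\in\mathbf K$ is joined to $\Omega_-$ by a path with $\sup|h|\le4\lambda$ and $\mathcal A_2\le33\lambda$. Indeed, follow the flow until $|z|\le3$, move radially to $\mathbf B$ at speed $\lambda$, and then use (11). Let $T_z$ be the duration of this path.

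We make the usual change of measure. Let $h_k$ be the mean of $h$ on $[k\epsilon,(k+1)\epsilon]$, and let $V_k$ be the conditional covariance matrix of $U_{k+1}$. Put
$$Z=\prod_{k<\lfloor T_z/\epsilon\rfloor}\big(1+\langle V_k^{-1}h_k,U_{k+1}\rangle\big).$$
Each factor is at least $1/2$ and has conditional mean 1. Moreover,
$$\mathbf EZ^2\le\prod_k(1+\Lambda|h_k|^2)\le e^{33\Lambda\lambda/\epsilon}.$$

Under $Z\cdot\mathbf P$, the vectors $U_{k+1}-h_k$ are bounded martingale differences. Suppose that the process starts in a small enough neighborhood of $z$, and that $\epsilon$ is small. By Doob's inequality and Gronwall's lemma, it then follows the path into $\{v\le-1\}$ with $Z\cdot\mathbf P$-probability at least $1/2$. By the Cauchy–Schwarz inequality, the same event has $\mathbf P$-probability at least $1/(4\mathbf EZ^2)$. Finitely many of these neighborhoods cover $\mathbf K$. □

*Proof of Proposition 7.1(b).* The action bound alone does not suffice, because a crossing may take arbitrarily long. We treat fast and slow crossings separately. Divide time into blocks of $n_\epsilon=\lceil1/\epsilon\rceil$ steps, and let $L=\lfloor\delta/\epsilon\rfloor$, where $\delta>0$ is chosen below. No constant in this proof depends on $\lambda$.

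*Fast crossings.* Let
$$e_j=\max_{0\le k\le n_\epsilon}|X_{jn_\epsilon+k}-\Phi_{k\epsilon}(X_{jn_\epsilon})|.$$
By Gronwall's lemma, $e_j$ is at most $C\epsilon$ times one plus the largest norm of a partial sum of the noise in block $j$. The maximal Azuma inequality then gives
$$\mathbf E\big(\exp(ce_j^2/\epsilon)\mid X_0,\dots,X_{jn_\epsilon}\big)\le C.$$

Suppose that the process reaches $\{v\ge2\}$ in a block $j<L$. Either $e_j$ is at least the distance between $\{v\le1\}$ and $\{v\ge2\}$, or (12) applies to $X_0,X_{n_\epsilon},\dots,X_{jn_\epsilon}$. Because $\sigma\ge2$, in both cases
$$\sum_{j<L}e_j^2\ge\Big(\sum_{j<L}e_j^\sigma\Big)^{2/\sigma}\ge c.$$
By Markov's inequality this has probability at most $C^Le^{-c/\epsilon}$. Fix $\delta$ so small that this bound is at most $e^{-c/(2\epsilon)}$.

*Slow crossings.* On the rest of $\mathcal E$, the process stays in $\{-1<v<2\}$ from step 1 to step $Ln_\epsilon$. We use the instability of $\zeta=0$, in the spirit of the nonconvergence arguments of Pemantle [14].

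Let $y=\sin^2\pi\zeta$. In this region the flow satisfies $\dot y=y(1-y)$ and $\dot v\le-y$. Also $|\nabla y|\le C\sqrt y$, $|\nabla\zeta|\ge c$, and the Hessian of $y$ equals $2\pi^2\nabla\zeta\otimes\nabla\zeta+O(\sqrt y)$. Write $\Delta$ for a one-step increment and $\mathbf E$ for the expectation given the current state. Taylor's formula and Hypothesis 2.1 give
$$\mathbf E\Delta y\ge\epsilon y(1-y)+c\epsilon^2-C\epsilon^2\sqrt y-C\epsilon^3,$$
$$|\Delta y|\le C\epsilon(\sqrt y+\epsilon),\qquad \mathbf E\Delta v\le-\epsilon y+C\epsilon^2.$$

For a constant $A\ge1$, set $Y=y+A\epsilon$ and $\Psi=\log Y-v$. Then $|\Delta y|/Y\le C\sqrt\epsilon$, so $|\Delta\Psi|\le C\sqrt\epsilon$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain
$$\begin{aligned}Y\,\mathbf E\Delta\Psi&\ge\mathbf E\Delta y-\frac{\mathbf E(\Delta y)^2}{A\epsilon}+\epsilon y^2-C\epsilon^2Y\\
&\ge\epsilon y+c\epsilon^2-C\big(\epsilon y/A+\epsilon^2\sqrt y+\epsilon^2Y\big).\end{aligned}$$
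Fix $A$ with $C/A\le1/2$. The last two error terms are $o(\epsilon y+\epsilon^2)$, uniformly in $y$. Hence $\mathbf E\Delta\Psi\ge c\epsilon$ for small $\epsilon$.

Over $Ln_\epsilon-1$ steps in the region, the accumulated drift of $\Psi$ is at least $cL$. The oscillation of $\Psi$ is only $O(\log(1/\epsilon))$. Apply Azuma's inequality to the martingale part of $\Psi$, stopped on leaving the region. It bounds the probability of staying by
$$\exp\Big(-\frac{cL^2}{Ln_\epsilon\,\epsilon}\Big)\le e^{-c'/\epsilon}.$$
Adding the bounds for fast and slow crossings proves (b), and completes the proof of Theorem 3.1. □
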